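\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\title{The transportation distance to second-order stochastic dominance via truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\dist}{dist}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ssd}{\succeq_{(2)}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
A second-order stochastic dominance constraint can be relaxed by penalizing the
Monge--Kantorovich distance from the outcome $X$ to the set of distributions that dominate the
benchmark $Y$. Dentcheva and Yi proved that this distance equals the largest excess $\delta$ of
the shortfall function of $X$ over that of $Y$, and they gave an equivalent formula in terms of
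Lorenz functions. We prove their theorem in a few lines. If the level $c$ satisfies
$\Eb[(c-X)_+]=\delta$, then $\max(X,c)$ dominates $Y$ and lies at distance $\delta$ from $X$.
The argument uses neither discretization nor transport duality, and it yields a projection for
all integrable $X$ and $Y$ on any probability space. We also show that the projection of
Dentcheva and Yi is valid without their finiteness assumption, and that a truncation is a
projection for every order $r\geq 2$.
\end{abstract}

\section{Introduction}

Second-order stochastic dominance expresses the preference shared by all risk-averse maximizers
of expected utility; see the monograph \cite{MS}. Its use as a constraint in optimization goes
back to \cite{DR} and leads to problems of the form
\begin{equation}
\label{p:main}
\min\, f(x)\quad \text{s.t. }\, G(x)\ssd Y,\quad x\in\mathcal{X},
\end{equation}
in which $G(x)$ is the random outcome of a decision $x$ and $Y$ is a benchmark. An ambitious
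benchmark can make \eqref{p:main} infeasible. One remedy is to weaken the order, as in the theory
of almost stochastic dominance \cite{LL,MW}. Dentcheva and Yi \cite{DY} instead penalize the
first-order transportation distance from $X=G(x)$ to the set $A_2(Y)$ of random variables that
dominate $Y$. Their main result \cite[Theorem~6]{DY} expresses this distance through the Lorenz
functions $F^{(-2)}$ or the shortfall functions $F^{(2)}$. For integrable $X$ and $Y$ on an
atomless space, it states that
\begin{equation}
\label{e:main}
\begin{aligned}
\dist(X,A_2(Y))
&=\max\Big(0,\sup_{p\in(0,1]}\big(F^{(-2)}_Y(p)-F^{(-2)}_X(p)\big)\Big)\\
&=\max\Big(0,\sup_{\eta\in\Rb}\big(F^{(2)}_X(\eta)-F^{(2)}_Y(\eta)\big)\Big).
\end{aligned}
\end{equation}

The substance of \eqref{e:main} is the upper bound on the distance. We know of two earlier routes
to it. In \cite{DY}, the sign of the difference of the two quantile functions is first assumed to
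change finitely often. The quantile functions are spliced, the splice is shown to be monotone,
dominance is verified interval by interval, and the cost is found by differentiating a running
maximum. The general formula is then reached by discretizing $X$ and $Y$ and taking a limit, a
step that supplies no projection. The second route starts from the increasing convex
Kantorovich--Rubinstein formula; see \cite[Section~6]{BP}, \cite[Example~3.7]{BPRS}, and
\cite[Section~5.2.2]{Pr}. One changes signs and decomposes the test functions into hinge
functions. The work then lies in the duality theory for weak transport costs begun in
\cite{GRST}. For the related problem of projecting in the convex order, explicit formulae are
given in \cite{ACJ}.

In this paper, we obtain the upper bound from a single feasible point, the truncation
$\max(X,c)$. Raising $X$ to the floor $c$ costs $\Eb[(c-X)_+]$. It annihilates the shortfall
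function to the left of $c$, and to the right of $c$ it lowers that function by exactly the
amount paid. Hence, paying the largest violation removes all violations at once. The intermediate
value theorem provides the level $c$.

Truncation is a classical device. The variable $\max(X,c)$ is the position of a buyer of
insurance with a deductible, whose optimality is due to Arrow \cite{Ar}; Gollier and Schlesinger
\cite{GS} derived that optimality from second-order dominance. Closest to our argument is the work
of Horodecki, Oppenheim, and Sparaciari \cite{HOS} on finite probability vectors (see also
\cite{HD}). They clip a vector at two levels, and they show that the least
$\ell_1$-perturbation that achieves majorization is twice the largest gap between the partial
sums \cite[Lemma~1 and Proposition~5]{HOS}. Our construction is a one-sided analogue of theirs.
What we add is the observation that it solves the projection problem of \cite{DY} for arbitrary
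integrable distributions, and that on shortfall functions its verification is one pointwise
identity. None of the results cited above is used in our proofs.

Section~\ref{s:sd} fixes the notation. Section~\ref{s:lower} contains the lower bound and the
equality of the two expressions in \eqref{e:main}. Section~\ref{s:projection} constructs the
projection, which completes the proof. Section~\ref{s:general} is not needed for \eqref{e:main};
it treats the particular projection of \cite{DY} and dominance of higher order.

\section{Stochastic Dominance}
\label{s:sd}

Let $(\Omega,\Fc,P)$ be any probability space, let $\Lc_r=\Lc_r(\Omega,\Fc,P)$, and write
$a_+=\max(a,0)$. A random variable $Z$ has the distribution function $F_Z(\eta)=P(Z\le\eta)$ and
the quantile function $F^{(-1)}_Z(t)=\inf\{\eta: F_Z(\eta)\ge t\}$, $t\in(0,1)$. The latter is
non-decreasing and left-continuous, and $F^{(-1)}_Z(t)\le\eta$ holds exactly when
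$t\le F_Z(\eta)$. In particular, under the Lebesgue measure on $(0,1)$ it has the same
distribution as $Z$. For $Z\in\Lc_1$, the shortfall function and the Lorenz function are
\[
F^{(2)}_Z(\eta)=\Eb[(\eta-Z)_+],\quad \eta\in\Rb,
\qquad\text{and}\qquad
F^{(-2)}_Z(p)=\int_0^p F^{(-1)}_Z(t)\,dt,\quad p\in[0,1].
\]

\begin{definition}
For $Z,Y\in\Lc_1$, we write $Z\succeq_{(1)}Y$ if $F_Z\le F_Y$ on $\Rb$, and $Z\ssd Y$ if
$F^{(2)}_Z\le F^{(2)}_Y$ on $\Rb$. We put $A_2(Y)=\{Z\in\Lc_1: Z\ssd Y\}$.
\end{definition}

\begin{definition}
The Monge--Kantorovich distance between $X,Z\in\Lc_1$ is $W(X,Z)=\inf\Eb|X'-Z'|$. The infimum
runs over all couplings, that is, over all pairs $(X',Z')$ on any probability space such that $X'$
is distributed as $X$ and $Z'$ as $Z$. For $S\subset\Lc_1$, we put
$\dist(X,S)=\inf_{Z\in S}W(X,Z)$ and call any minimizer a projection of $X$ onto $S$.
\end{definition}

This is the distance used in \cite{DY}, where it appears in its equivalent quantile form
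$\int_0^1|F^{(-1)}_X(t)-F^{(-1)}_Z(t)|\,dt$. We work directly with couplings.

\section{Lower bound of the distance}
\label{s:lower}

From now on, $X,Y\in\Lc_1$ are fixed, and
\[
\delta=\sup_{\eta\in\Rb}\big(F^{(2)}_X(\eta)-F^{(2)}_Y(\eta)\big),
\qquad
l(p)=F^{(-2)}_Y(p)-F^{(-2)}_X(p),\quad p\in[0,1].
\]
The function $l$ is continuous and $l(0)=0$. The two lemmas below together form
\cite[Theorem~2]{DY}.

\begin{lemma}
\label{l:lower}
Every $Z\in A_2(Y)$ satisfies $W(X,Z)\ge\delta$.
\end{lemma}
\begin{proof}
For every $\eta\in\Rb$ and every coupling $(X',Z')$ of $X$ and $Z$,
\[
F^{(2)}_X(\eta)-F^{(2)}_Y(\eta)\le F^{(2)}_X(\eta)-F^{(2)}_Z(\eta)
=\Eb\big[(\eta-X')_+-(\eta-Z')_+\big]\le\Eb|X'-Z'|.\qedhere
\]
\end{proof}

The second lemma translates $\delta$ into the language of Lorenz functions. As in \cite{DY}, the
reason is the conjugacy of $F^{(2)}_Z$ and $F^{(-2)}_Z$ (see \cite{OR}); we derive the one
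inequality that is needed.

\begin{lemma}
\label{l:lorenz}
We have $\delta=\max_{p\in[0,1]}l(p)$. In particular, $0\le\delta<\infty$.
\end{lemma}
\begin{proof}
For $Z\in\Lc_1$, $\eta\in\Rb$, and $p\in[0,1]$,
\begin{equation}
\label{e:young}
F^{(2)}_Z(\eta)=\int_0^1\big(\eta-F^{(-1)}_Z(t)\big)_+\,dt
\ \ge\ \int_0^p\big(\eta-F^{(-1)}_Z(t)\big)\,dt=p\eta-F^{(-2)}_Z(p).
\end{equation}
Equality holds if $p=F_Z(\eta)$ or $\eta=F^{(-1)}_Z(p)$, because then $\eta-F^{(-1)}_Z$ is
non-negative on $(0,p)$ and non-positive on $(p,1)$. Given $\eta$, the choice $p=F_X(\eta)$ makes
\eqref{e:young} an equality for $X$. Subtracting \eqref{e:young} for $Y$ gives
$F^{(2)}_X(\eta)-F^{(2)}_Y(\eta)\le l(p)$. Given $p\in(0,1)$, the choice $\eta=F^{(-1)}_Y(p)$
makes \eqref{e:young} an equality for $Y$, which gives
$F^{(2)}_X(\eta)-F^{(2)}_Y(\eta)\ge l(p)$. The claim follows because $l$ is continuous.
\end{proof}

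\section{Projection}
\label{s:projection}

The function $F^{(2)}_X$ is $1$-Lipschitz, tends to $0$ at $-\infty$ by dominated convergence, and
satisfies $F^{(2)}_X(\eta)\ge\eta-\Eb[X]$. It therefore takes every positive value. If $\delta>0$,
we define
\begin{equation}
\label{e:trunc}
Z^*=\max(X,c),\qquad\text{where $c\in\Rb$ solves}\quad \Eb[(c-X)_+]=\delta .
\end{equation}
If $\delta=0$, we put $Z^*=X$.

\begin{theorem}
\label{t:main}
For all $X,Y\in\Lc_1$, the variable $Z^*$ is a projection of $X$ onto $A_2(Y)$, and
$\dist(X,A_2(Y))=\delta$. Consequently, both formulae \eqref{e:main} hold, and they also give the
optimal value of the problem
\begin{equation}
\label{p:restricted}
\min_Z\, W(X,Z)\quad\text{s.t. }\, Z\ssd Y,\quad Z\succeq_{(1)}X.
\end{equation}
\end{theorem}
\begin{proof}
If $\delta=0$, then $X\in A_2(Y)$ and the distance is zero. Let $\delta>0$. For $\eta\le c$, we
have $F^{(2)}_{Z^*}(\eta)=0\le F^{(2)}_Y(\eta)$. For $\eta>c$, we have
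\[
(\eta-Z^*)_+=(\eta-X)_+-(c-X)_+,
\]
since both sides equal $\eta-c$ when $X<c$, and $(\eta-X)_+$ otherwise. Taking expectations gives
$F^{(2)}_{Z^*}(\eta)=F^{(2)}_X(\eta)-\delta\le F^{(2)}_Y(\eta)$. Thus $Z^*\in A_2(Y)$, and
Lemma~\ref{l:lower} yields
\[
\delta\le\dist(X,A_2(Y))\le W(X,Z^*)\le\Eb|Z^*-X|=\Eb[(c-X)_+]=\delta .
\]
By Lemma~\ref{l:lorenz}, both right-hand sides in \eqref{e:main} equal $\delta$. Finally,
$Z^*\ge X$, so $Z^*$ also solves \eqref{p:restricted}.
\end{proof}

This proves all of \cite[Theorem~6]{DY}. In addition, the distance is always attained, and the
probability space may have atoms, because $Z^*$ is a function of $X$.

\section{Generalization}
\label{s:general}

Projections are not unique, even in distribution. Let $X$ be uniform on $\{0,2\}$ and let $Y=2X$.
Then $\delta=1$, and both $Z^*\equiv2$ and $Y$ are projections. The construction in
\cite[Section~4]{DY} selects the distribution of $Y$ in this example, so Theorem~\ref{t:main}
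does not cover it. For completeness, we verify that construction as well. Put
\[
h=F^{(-1)}_Y-F^{(-1)}_X,
\qquad
A=\{p\in(0,1): l(q)<l(p)\text{ for all } q\in[0,p)\},
\]
and let $Q=F^{(-1)}_Y$ on $A$ and $Q=F^{(-1)}_X$ on $(0,1)\setminus A$. The next statement is
obtained in \cite[Lemma~3, Theorems~4 and~5]{DY} when the sign of $h$ has finitely many
discontinuities. The monotonicity argument and the running maximum in our proof come from that
paper. Absolute continuity replaces the assumption and the induction over intervals.

\begin{theorem}
\label{t:splice}
For all $X,Y\in\Lc_1$, the function $Q$ is non-decreasing. If a random variable $U$ on
$(\Omega,\Fc,P)$ is uniform on $(0,1)$, then $\hat Z=Q(U)$ is a projection of $X$ onto $A_2(Y)$.
\end{theorem}
\begin{proof}
Recall that $l(p)=\int_0^p h(t)\,dt$. If $h(p)<0$, then $h<0$ on a left neighborhood of $p$ by
left-continuity, so $p\notin A$. Hence $Q\ge F^{(-1)}_X$. Now let $0<s<t<1$. If $s\notin A$, then
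$Q(s)\le F^{(-1)}_X(t)\le Q(t)$. If $s,t\in A$, then $Q(s)\le Q(t)$ because $F^{(-1)}_Y$ is
non-decreasing. If $s\in A$ and $t\notin A$, then $h(u)\le0$ for some $u\in(s,t)$; otherwise $l$
would increase strictly on $[s,t]$, which would put $t$ in $A$. In that case,
$Q(s)\le F^{(-1)}_Y(u)\le F^{(-1)}_X(u)\le Q(t)$. Thus $Q$ is non-decreasing. Its left-continuous
version, which is the one used in \cite{DY}, differs from $Q$ on at most a countable set and is the
quantile function of $\hat Z$.

Let $m(p)=\max_{q\in[0,p]}l(q)$. Since $0\le m(t)-m(s)\le\int_s^t|h(u)|\,du$ for $s<t$, the
function $m$ is absolutely continuous. At almost every $p\in(0,1)$, the derivative $m'(p)$ exists
and $l'(p)=h(p)$. Fix such a point. If $p\in A$, then the non-negative function $m-l$ vanishes at
$p$, so $m'(p)=h(p)$. If $p\notin A$, then the maximum defining $m(p)$ is attained at some $q<p$,
so $m$ is constant on $[q,p]$ and $m'(p)=0$. Therefore $Q=F^{(-1)}_X+m'$ almost everywhere. It
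follows that $\hat Z\in\Lc_1$ and
\[
F^{(-2)}_{\hat Z}=F^{(-2)}_X+m\ \ge\ F^{(-2)}_X+l=F^{(-2)}_Y .
\]
Lemma~\ref{l:lorenz}, applied to $\hat Z$ and $Y$, shows that $\hat Z\in A_2(Y)$. The coupling
$\big(F^{(-1)}_X(U),Q(U)\big)$ gives $W(X,\hat Z)\le\int_0^1m'(p)\,dp=m(1)=\delta$, and
Lemma~\ref{l:lower} shows that this is optimal.
\end{proof}

We turn to higher orders. For a real number $r\ge2$ and $Y\in\Lc_{r-1}$, the set of variables that
dominate $Y$ in the $r$-th order is
\[
A_r(Y)=\big\{Z\in\Lc_{r-1}:\ \Eb[(\eta-Z)_+^{r-1}]\le\Eb[(\eta-Y)_+^{r-1}]
\text{ for all }\eta\in\Rb\big\}.
\]
Theorem~\ref{t:main} reduces the projection onto this set to the choice of one real number.

\begin{theorem}
\label{t:higher}
Let $r\ge2$, $X,Y\in\Lc_{r-1}$, and $X\notin A_r(Y)$. Then the set
$C=\{c\in\Rb:\max(X,c)\in A_r(Y)\}$ has a least element $c_r$. The variable $\max(X,c_r)$ is a
projection of $X$ onto $A_r(Y)$, and $\dist(X,A_r(Y))=F^{(2)}_X(c_r)$.
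\end{theorem}
\begin{proof}
For $r>2$ and $Z\in\Lc_{r-1}$, Tonelli's theorem gives
\[
\Eb[(\eta-Z)_+^{r-1}]=(r-1)(r-2)\int_{-\infty}^{\eta}(\eta-t)^{r-3}F^{(2)}_Z(t)\,dt .
\]
Hence, for every $r\ge2$, we have $A_2(Z)\cap\Lc_{r-1}\subset A_r(Y)$ whenever $Z\in A_r(Y)$.

Take any $Z\in A_r(Y)$. The inclusion shows that $X\notin A_2(Z)$. Theorem~\ref{t:main} with the
benchmark $Z$ provides a number $c$ such that $\max(X,c)\in A_2(Z)$ and
$F^{(2)}_X(c)=\dist(X,A_2(Z))$. Consequently,
\begin{equation}
\label{e:compare}
c\in C\quad\text{and}\quad F^{(2)}_X(c)\le W(X,Z).
\end{equation}
The choice $Z=Y$ shows that $C$ is not empty. For each $\eta$, dominated convergence shows that
$c\mapsto\Eb[(\eta-\max(X,c))_+^{r-1}]$ is continuous and tends to $\Eb[(\eta-X)_+^{r-1}]$ as
$c\to-\infty$. Thus $C$ is closed, and it is bounded below because $X\notin A_r(Y)$. Let
$c_r=\min C$. Since $F^{(2)}_X$ is non-decreasing, \eqref{e:compare} yields
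\[
W\big(X,\max(X,c_r)\big)\le F^{(2)}_X(c_r)\le W(X,Z)\quad\text{for all }Z\in A_r(Y).
\]
As $\max(X,c_r)\in A_r(Y)$, the remaining claims follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACJ}
A.~Alfonsi, J.~Corbetta, and B.~Jourdain.
Sampling of probability measures in the convex order by Wasserstein projection.
arXiv:1709.05287, 2017.

\bibitem{Ar}
K.~J. Arrow.
Uncertainty and the welfare economics of medical care.
\emph{American Economic Review}, 53:941--973, 1963.

\bibitem{BP}
J.~Backhoff-Veraguas and G.~Pammer.
Applications of weak transport theory.
arXiv:2003.05338, 2020.

\bibitem{BPRS}
M.~Beiglb\"ock, G.~Pammer, L.~Riess, and S.~Schrott.
The fundamental theorem of weak optimal transport.
arXiv:2501.16316, 2025.

\bibitem{DR}
D.~Dentcheva and A.~Ruszczy\'nski.
Optimization with stochastic dominance constraints.
\emph{SIAM Journal on Optimization}, 14:548--566, 2003.

\bibitem{DY}
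D.~Dentcheva and Y.~Yi.
Relaxation of stochastic dominance constraints via optimal mass transport.
arXiv:2509.05744, 2025.

\bibitem{GS}
C.~Gollier and H.~Schlesinger.
Arrow's theorem on the optimality of deductibles: a stochastic dominance approach.
\emph{Economic Theory}, 7:359--363, 1996.

\bibitem{GRST}
N.~Gozlan, C.~Roberto, P.-M. Samson, and P.~Tetali.
Kantorovich duality for general transport costs and applications.
\emph{Journal of Functional Analysis}, 273:3327--3405, 2017.

\bibitem{HD}
E.~P. Hanson and N.~Datta.
Maximum and minimum entropy states yielding local continuity bounds.
arXiv:1706.02212, 2017.

\bibitem{HOS}
M.~Horodecki, J.~Oppenheim, and C.~Sparaciari.
Approximate majorization.
arXiv:1706.05264, 2017.

\bibitem{LL}
M.~Leshno and H.~Levy.
Preferred by ``all'' and preferred by ``most'' decision makers: almost stochastic dominance.
\emph{Management Science}, 48:1074--1085, 2002.

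\bibitem{MS}
A.~M\"uller and D.~Stoyan.
\emph{Comparison Methods for Stochastic Models and Risks}.
Wiley, 2002.

\bibitem{MW}
A.~M\"uller and J.~Wiesel.
Almost stochastic dominance via optimal transport.
arXiv:2607.28215, 2026.

\bibitem{OR}
W.~Ogryczak and A.~Ruszczy\'nski.
Dual stochastic dominance and related mean-risk models.
\emph{SIAM Journal on Optimization}, 13:60--78, 2002.

\bibitem{Pr}
F.~Pramenkovi\'c.
Weak optimal transport: when is the dual potential convex?
arXiv:2507.07200, 2025.

\end{thebibliography}

\end{document}
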